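# An elementary proof of oracle inequalities for bandwidth selection in the multiplicative censoring model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=X_iU_i$ be observed, where the $X_i$ have unknown density $f$ and the $U_i$ are uniform on $[0,1]$, all variables being independent. Brunel, Comte and Genon-Catalot used truncation and Talagrand's inequality to obtain oracle inequalities for kernel estimators of $f$ and of the survival function $\bar F$. We give a self-contained proof that uses neither. For square integrable $f$, we recover their inequality under their conditions on the kernel and bandwidths, with four moments of $X_1$ instead of eight. For $\bar F$ and nonnegative $X_i$, we prove it with two corrections: the bandwidths are at least $1/n$, and the bias is integrated over $[-h,+\infty)$. Counterexamples show that neither correction can be dropped. The argument also applies to convolution power kernels when $X_1\ge 0$ has two moments.

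**Keywords.** Bandwidth selection. Kernel estimators. Multiplicative censoring. Oracle inequality.

**AMS subject classifications.** 62G07 - 62N01 - 60E15

## 1. Introduction

We observe
$$Y_i=X_iU_i,\qquad i=1,\dots,n,\tag{1}$$
where the $X_i$ have an unknown density $f$ on $\mathbb R$, the $U_i$ are uniform on $[0,1]$, and these $2n$ variables are independent. The functions to be estimated are $f$ and the survival function $\bar F=1-F$ of $X_1$. We write $X,Y$ for $X_1,Y_1$.

The model goes back to Vardi (1989). Brunel, Comte and Genon-Catalot (2016), hereafter BCG, built kernel estimators of $f$ and $\bar F$ and selected their bandwidths by the method of Goldenshluger and Lepski (2011). Their main adaptation result, Theorem 2.2, states that the selected estimator achieves the best compromise between bias and variance, up to a numerical factor and a remainder of order $1/n$. Their Theorem 3.1 is the analogue for convolution power kernels. Statements and numbers attributed to BCG refer to their preprint of March 5, 2015. Their pointwise results are independent of these two theorems and are not revisited here. For more general multiplicative errors, see Brenner Miguel *et al.* (2020) and Brenner Miguel and Phandoidaen (2021), who study different estimators.

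The difficulty is to bound the squared stochastic errors of all the estimators simultaneously by a fixed multiple of their variances. BCG truncate the observations, split the criterion into five terms, and apply Talagrand's inequality in the form of Klein and Rio (2005). We know of no other proof of their theorem. For direct observations, Lacour and Massart (2016) rely on the same inequality, and Lacour *et al.* (2017) on concentration of $U$-statistics.

The simpler Hilbert space inequalities of Pinelis (1994) involve only the total variance, whereas one must exploit the much smaller variance in each direction. Einmahl and Li (2008) do so for unbounded variables, starting again from Talagrand's inequality. Janz (2026) does so for bounded martingale increments, by means of a log-determinant supermartingale.

Our proof invokes no concentration theorem. It rests on two elementary inequalities. The first, for vectors $S,x$ of a Hilbert space, expresses the concavity of the square root:
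$$\sqrt{1+\|S+x\|^2}\le\sqrt{1+\|S\|^2}+\frac{\langle S,x\rangle}{\sqrt{1+\|S\|^2}}+\frac{\|x\|^2}{2}.\tag{2}$$
The second holds for $\lambda>0$ and every real $z$:
$$e^{\lambda(z-z^2)}\le 1+\lambda z+(\lambda z)^2+e^{\lambda/4}(\lambda z)^4.\tag{3}$$
If $\lambda z\le1$, it follows from $e^w\le 1+w+w^2$ for $w\le 1$. If $\lambda z>1$, it follows from $z-z^2\le1/4$.

Inequality (2) bounds the norm of a sum by a real martingale plus a sum of squares. The martingale involves only directional variances, and (3) handles it without truncation. The sum of squares is bounded, for all bandwidths at once, by a single empirical mean, of which only the variance is needed.

Passing from a vector martingale to a real one through a deterministic inequality is an idea of Rakhlin and Sridharan (2017); see also Cutkosky and Mehta (2021). Subtracting squared increments in the exponent is customary for self-normalized martingales, as in Bercu and Touati (2008). Our contribution is to combine these devices so that both truncation and empirical process theory disappear. The price is paid in the constants, which BCG's statements leave unspecified. Our penalty constant is larger than the one in their proof, and our remainder constant grows exponentially with $\mathbb E(Y^4)/(\mathbb E Y^2)^2$.

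Section 2 states the kernel result under $\mathbb E(X^4)<\infty$. Its density part contains that of BCG. Their survival function part is false as literally stated, so we prove a corrected version and give counterexamples. Section 3 treats convolution power kernels. The proofs are in Section 4, where Sections 4.1 and 4.2 contain the whole proof of the main theorem.

## 2. Kernel estimators on the real line

We write $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_+$ for the norms of $\mathbb L^1(\mathbb R)$, $\mathbb L^2(\mathbb R)$ and $\mathbb L^2(\mathbb R^+)$, and $\star$ for convolution.

### 2.1. Definition of the estimators

Let $K\in\mathbb L^1\cap\mathbb L^2$ be even with $\int K=1$, and put $K_h=h^{-1}K(\cdot/h)$. For the density we also need BCG's conditions (A2)-(A3):

**(A)** $K$ is differentiable, vanishes at infinity, and $K'\in\mathbb L^1\cap\mathbb L^2$.

With $K_h'=(K_h)'$ and $\hat{\bar F}_Y(x)=n^{-1}\sum_i\mathbb 1_{Y_i\ge x}$, their estimators are
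$$\hat f_h(x)=\frac1n\sum_{i=1}^n\big[K_h(Y_i-x)+Y_iK_h'(Y_i-x)\big],\tag{4}$$
$$\hat{\bar F}_h(x)=K_h\star\hat{\bar F}_Y(x)+\frac1n\sum_{i=1}^nY_iK_h(Y_i-x).\tag{5}$$
Put $f_h=K_h\star f$, $\bar F_h=K_h\star\bar F$, $\hat f_{h,h'}=K_{h'}\star\hat f_h$ and $\hat{\bar F}_{h,h'}=K_{h'}\star\hat{\bar F}_h$. The last two are given by (4) and (5) with $K_h\star K_{h'}$ in place of $K_h$, so they are symmetric in $(h,h')$.

### 2.2. Bandwidth selection and oracle inequalities

Let $\mathcal H_n\subset(0,+\infty)$ be finite and nonempty. The penalties are
$$V(h)=\kappa_1\|K\|_1^2\Big(\frac{\|K\|^2}{nh}+\frac{\mathbb E(Y^2)\|K'\|^2}{nh^3}\Big),\qquad W(h)=\kappa_2\|K\|_1^2\frac{\mathbb E(Y^2)\|K\|^2}{nh}.$$
The bandwidths $\hat h$ and $h^\star$ minimize $A+V$ and $B+W$ respectively over $\mathcal H_n$, where
$$A(h)=\max_{h'\in\mathcal H_n}\big(\|\hat f_{h'}-\hat f_{h,h'}\|^2-V(h')\big)_+,\qquad B(h)=\max_{h'\in\mathcal H_n}\big(\|\hat{\bar F}_{h'}-\hat{\bar F}_{h,h'}\|_+^2-W(h')\big)_+.$$

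**Theorem 2.1.** *Let $\mathbb E(X^4)<\infty$ and $\kappa_1,\kappa_2\ge2592$. Suppose that*

(i) $\mathrm{Card}(\mathcal H_n)\le n$,

(ii) *for every $a>0$, $\sum_{h\in\mathcal H_n}h^{-2}e^{-a/h}\le\Sigma(a)<\infty$, with $\Sigma$ independent of $n$.*

*If $f\in\mathbb L^2(\mathbb R)$, **(A)** holds and $nh^3\ge1$ for all $h\in\mathcal H_n$, then*
$$\mathbb E\|\hat f_{\hat h}-f\|^2\le\min_{h\in\mathcal H_n}\Big\{18\|K\|_1^2\|f-f_h\|^2+7V(h)\Big\}+\frac{c'}n.\tag{6}$$
*If $X\ge0$, $K$ is supported in $[-1,1]$ and $nh\ge1$ for all $h\in\mathcal H_n$, then*
$$\mathbb E\|\hat{\bar F}_{h^\star}-\bar F\|_+^2\le\min_{h\in\mathcal H_n}\Big\{18\|K\|_1^2\int_{-h}^{+\infty}(\bar F_h-\bar F)^2+7W(h)\Big\}+\frac{c'}n.\tag{7}$$
*The constant $c'$ depends only on $K$, $\Sigma$, $\mathbb E|Y|$, $\mathbb E(Y^2)$ and $\mathbb E(Y^4)$.*

Inequality (6) is inequality (19) of BCG, who assume $\mathbb E(X^8)<\infty$.

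Inequality (7) differs from their inequality (20) in two ways. First, they state no lower bound on the bandwidths, although both grids they give as examples satisfy $nh\ge1$. Second, they integrate the bias over $\mathbb R^+$ only, whereas convolution with $K_{h'}$ carries the bias on $[-h,0]$ into $B(h)$. Neither change can be omitted.

**Proposition 2.1.** *Fix $\kappa_2>0$ and let $\mathcal H_n=\{\delta,1\}$ with $0<\delta<1$ and $n\ge2$, so that* (i) *and* (ii) *hold with $\Sigma(a)=2/a^2$. In both statements below, $K$ is a smooth even density supported in $[-1,1]$.*

(a) *Let $X$ be exponential. There is a $K$ such that, for each fixed $n$, $\mathbb E\|\hat{\bar F}_{h^\star}-\bar F\|_+^2\to+\infty$ as $\delta\to0$.*

(b) *For every $c>0$, there are $K$, $\delta$ and a bounded $X\ge0$ with bounded density such that*
$$\liminf_{n\to\infty}\mathbb E\|\hat{\bar F}_{h^\star}-\bar F\|_+^2>c\min_{h\in\{\delta,1\}}\|\bar F_h-\bar F\|_+^2.$$

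By (a), some lower bound on the bandwidths is required, since the right side of (7) stays bounded as $\delta\to0$. By (b), no numerical constant makes (7) true with the bias restricted to $\mathbb R^+$, even when $nh^3\ge1$.

## 3. Convolution power kernel estimators on $\mathbb R^+$

### 3.1. Definition of the estimators

Let $X\ge0$. Let $k^{(1)},\dots,k^{(J)}$ be square integrable densities on $\mathbb R^+$ with mean $1$ and finite variances $\tau_1,\dots,\tau_J$. These conditions are implied by assumption (B1) of BCG. Denote by $k^{(j)}_m$ the density of the average of $m$ independent variables with density $k^{(j)}$.

For real $\alpha_j$ with sum $1$, the kernel of Comte and Genon-Catalot (2012) is $K_m=\sum_j\alpha_jk_m^{(j)}$. For $x>0$, BCG estimate $\bar F(x)$ by
$$\tilde{\bar F}_m(x)=\frac1{nx}\sum_{i=1}^n\Big[\int_0^{Y_i}K_m(u/x)\,du+Y_iK_m(Y_i/x)\Big].\tag{8}$$
Replacing $K_m$ by $K_m\odot K_{m'}(u)=\int_0^\infty K_m(u/v)K_{m'}(v)\,dv/v$ defines $\tilde{\bar F}_{m,m'}$, which is symmetric in $(m,m')$.

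### 3.2. Selection of $m$ and oracle inequality

For $n\ge2$, let $\mathcal M_n=\{\ell^2:\ell\in\mathbb N,\ \log n\le \ell\le n/\log n\}$. Put $|\alpha|_1=\sum_j|\alpha_j|$ and $C(K)=2|\alpha|_1^3\sum_j|\alpha_j|/\sqrt{2\pi\tau_j}$. The index $\tilde m$ minimizes $H+Z$ over $\mathcal M_n$, where
$$Z(m)=\kappa\, C(K)\,\mathbb E(Y)\frac{\sqrt m}n,\qquad H(m)=\max_{m'\in\mathcal M_n}\big(\|\tilde{\bar F}_{m'}-\tilde{\bar F}_{m,m'}\|_+^2-Z(m')\big)_+.$$

**Theorem 3.1.** *In this setting, if $\mathbb E(X^2)<\infty$ and $\kappa\ge46656$, then*
$$\mathbb E\|\tilde{\bar F}_{\tilde m}-\bar F\|_+^2\le\min_{m\in\mathcal M_n}\Big\{72|\alpha|_1^2\|\mathbb E\tilde{\bar F}_m-\bar F\|_+^2+7Z(m)\Big\}+\frac{C'}n,$$
*where $C'$ depends only on the $\alpha_j$, the $k^{(j)}$, $\mathbb E(Y)$ and $\mathbb E(Y^2)$.*

BCG assume four moments here. The factor $|\alpha|_1^2$, which equals $1$ for nonnegative weights, is absent from their statement but present in their proof.

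## 4. Proofs

The space $\mathbb L^2$ is $\mathbb L^2(\mathbb R)$, except in Section 4.4, where the same lemmas are used in $\mathbb L^2(\mathbb R^+)$. The letters $C$ and $a$ denote positive constants depending only on the quantities allowed in the statement being proved.

### 4.1. Three lemmas

The first lemma replaces both Talagrand's inequality and the truncation.

**Lemma 4.1.** *Let $\xi_h:\mathbb R\to\mathbb L^2$ be measurable maps, with $h$ ranging over at most $n$ indices. Suppose that there are numbers $s_h,v_h>0$ and a function $q$, with $\mathbb Eq(Y)=1$ and $\mathbb Eq^2(Y)<\infty$, such that*
$$\|\xi_h(Y)\|^2\le s_h\,q(Y)\ \text{ a.s.},\qquad \mathrm{Var}\langle\xi_h(Y),t\rangle\le v_h\ \text{ whenever }\|t\|\le1.$$
*Let $\nu_h=n^{-1}\sum_{i=1}^n[\xi_h(Y_i)-\mathbb E\xi_h(Y)]$. Then, with $C$ depending only on $\mathbb Eq^2(Y)$,*
$$\mathbb E\max_h\Big(\|\nu_h\|^2-\frac{162\,s_h}n\Big)_+\le\frac Cn\Big(\sum_hv_he^{-s_h/v_h}+\max_h\frac{s_h}n\Big).\tag{9}$$

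*Proof.* We may assume $v_h\le s_h$, because the variances are at most $s_h$ and $v\mapsto ve^{-s_h/v}$ is increasing. Put $Q_i=2q(Y_i)+2$ and $\bar Q=n^{-1}\sum_iQ_i$, so that $\mathbb E\bar Q=4$. Fix $h$ and set $S_0=0$,
$$x_i=\frac{\xi_h(Y_i)-\mathbb E\xi_h(Y)}{\sqrt{ns_h}},\quad S_i=S_{i-1}+x_i,\quad D_i=\frac{\langle S_{i-1},x_i\rangle}{\sqrt{1+\|S_{i-1}\|^2}},\quad M_h=\sum_{i=1}^n(D_i-D_i^2).$$
Then $D_i^2\le\|x_i\|^2\le Q_i/n$. Summing (2) over $i$ gives
$$\sqrt{n/s_h}\,\|\nu_h\|=\|S_n\|\le1+M_h+\tfrac32\bar Q\le9+(M_h-2)_++\tfrac32|\bar Q-4|.$$
Squaring and taking the maximum over $h$, we get
$$\max_h\big(n\|\nu_h\|^2-162\,s_h\big)_+\le4\sum_hs_h(M_h-2)_+^2+9(\bar Q-4)^2\max_hs_h.\tag{10}$$

Given $Y_1,\dots,Y_{i-1}$, the variable $D_i$ is the scalar product of $x_i$ with a fixed vector of norm at most $1$. Its conditional mean is therefore $0$, its second moment is at most $v_h/(ns_h)$, and its fourth moment is at most $\mathbb E(Q_1^2)/n^2$. Applying (3) conditionally for $i=n,\dots,1$, and using $1+w\le e^w$, we obtain
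$$\mathbb Ee^{\lambda M_h}\le\exp\Big(\lambda^2\frac{v_h}{s_h}+\frac{\lambda^4e^{\lambda/4}}n\,\mathbb E(Q_1^2)\Big).$$
Choose $\lambda=\min(s_h/v_h,\,1+2\log n)\ge1$. The first term of the exponent is at most $\lambda$. The second is bounded, since $\lambda^4e^{\lambda/4}/n\le\lambda^4e^{1/2-\lambda/4}$. Thus $\mathbb Ee^{\lambda M_h}\le Ce^\lambda$. As $z_+^2\le\lambda^{-2}e^{\lambda z}$ for all real $z$,
$$\mathbb E(M_h-2)_+^2\le C\lambda^{-2}e^{-\lambda}\le C\Big(\frac{v_h}{s_h}e^{-s_h/v_h}+\frac1{n^2}\Big).$$
Now take expectations in (10), using $\mathbb E(\bar Q-4)^2\le\mathbb E(Q_1^2)/n$ and $\sum_hs_h\le n\max_hs_h$. $\square$

The second lemma is the deterministic comparison of Goldenshluger and Lepski (2011). In it, $\|\cdot\|_\circ$ stands for either $\|\cdot\|$ or $\|\cdot\|_+$.

**Lemma 4.2.** *Let $g$ be a function, and let $(T_h)$ be finitely many commuting linear operators on the span of $g$ and $\mathbb L^2$. Suppose that $b_h=\|g-T_hg\|<\infty$ and that $\|T_ht\|\le L\|t\|$ on $\mathbb L^2$, with $L\ge1$. Let $\hat g_h=T_hg+\varepsilon_h$ with $\varepsilon_h\in\mathbb L^2$, and suppose that $\hat g_{h,h'}=T_{h'}\hat g_h$ is symmetric in $(h,h')$. Given a penalty $P\ge0$, put*
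$$\Gamma(h)=\max_{h'}\big(\|\hat g_{h'}-\hat g_{h,h'}\|_\circ^2-P(h')\big)_+,\qquad\Delta=\max_h\big(8L^2\|\varepsilon_h\|^2-P(h)\big)_+.$$
*If $\hat h$ minimizes $\Gamma+P$, then for every $h$,*
$$\|\hat g_{\hat h}-g\|_\circ^2\le18L^2b_h^2+7P(h)+7\Delta.$$

*Proof.* The identity
$$\hat g_{h'}-\hat g_{h,h'}=(I-T_h)\hat g_{h'}=T_{h'}(g-T_hg)+(I-T_h)\varepsilon_{h'}\tag{11}$$
gives $\Gamma(h)\le2L^2b_h^2+\Delta$. Also, $\|\hat g_h-g\|^2\le2b_h^2+(P(h)+\Delta)/4$. Passing from $\hat g_{\hat h}$ to $g$ through $\hat g_{h,\hat h}$ and $\hat g_h$, we find
$$\begin{aligned}\|\hat g_{\hat h}-g\|_\circ^2&\le3\big(\Gamma(h)+P(\hat h)\big)+3\big(\Gamma(\hat h)+P(h)\big)+3\|\hat g_h-g\|^2\\&\le6\Gamma(h)+6P(h)+3\|\hat g_h-g\|^2.\end{aligned}$$
Inserting the two bounds completes the proof. $\square$

The third lemma collects what is needed about model (1). Its first two assertions appear in BCG.

**Lemma 4.3.** *Let $\mathbb E|X|<\infty$, let $\varphi\in\mathbb L^2$, and let $\Phi$ be a primitive of $\varphi$. Then*
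$$\mathbb E[Y^2\varphi^2(Y)]\le\mathbb E|X|\,\|\varphi\|^2,\qquad\mathbb E[\Phi(Y)+Y\varphi(Y)]=\mathbb E\Phi(X),$$
$$\mathrm{Var}[\Phi(Y)+Y\varphi(Y)]\le3\,\mathbb E|X|\,\|\varphi\|^2.$$

*Proof.* The first assertion follows from $\int_0^1(ux)^2\varphi^2(ux)\,du\le|x|\,\|\varphi\|^2$. Together with $(\Phi(y)-\Phi(0))^2\le|y|\,\|\varphi\|^2$ and $\mathbb E|Y|=\mathbb E|X|/2$, it gives the third. For the second, integrate $\frac d{du}[u\Phi(uX)]=\Phi(uX)+uX\varphi(uX)$ over $u\in[0,1]$ and take expectations. $\square$

### 4.2. Proof of Theorem 2.1

Lemma 4.3, with $\Phi(y)=K_h(y-x)$ and with $\Phi(y)=\int_{-\infty}^yK_h(u-x)\,du$, gives $\mathbb E\hat f_h=f_h$ and $\mathbb E\hat{\bar F}_h=\bar F_h$ respectively.

We apply Lemma 4.2 with $T_ht=K_h\star t$ and $L=\|K\|_1$, taking $(g,P,\|\cdot\|_\circ)$ equal to $(f,V,\|\cdot\|)$ or to $(\bar F,W,\|\cdot\|_+)$. In the second case $\bar F_h=\bar F=1$ on $(-\infty,-h]$, so $b_h^2$ is the integral in (7). It is finite because $\|\bar F\|_+^2\le\mathbb E(X)$. In both cases it remains to show that $\mathbb E\Delta\le C/n$.

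*Proof of (6).* Here $\varepsilon_h=\nu_h$ with $\xi_h(y)=K_h(y-\cdot)+yK_h'(y-\cdot)$. Since $KK'$ is odd,
$$\|\xi_h(y)\|^2=\frac{\|K\|^2}h+\frac{y^2\|K'\|^2}{h^3}.$$
Moreover $\langle\xi_h(y),t\rangle=\Phi(y)+y\varphi(y)$, where $\Phi=K_h\star t$ and $\varphi=K_h'\star t$, and $\|\varphi\|\le\|K'\|_1\|t\|/h$. By Lemma 4.3, the hypotheses of Lemma 4.1 hold with
$$q(y)=\frac12\Big(1+\frac{y^2}{\mathbb E(Y^2)}\Big),\quad s_h=2\Big(\frac{\|K\|^2}h+\frac{\mathbb E(Y^2)\|K'\|^2}{h^3}\Big),\quad v_h=\frac{3\,\mathbb E|X|\,\|K'\|_1^2}{h^2}.$$
We have $s_h/v_h\ge a/h$, so the sum in (9) is at most $C\Sigma(a)$. Also $s_h\le Cn$, because $nh^3\ge1$. Finally, $V(h)\ge8L^2\cdot162\,s_h/n$. Hence (9) gives $\mathbb E\Delta\le C/n$.

*Proof of (7).* Here $\varepsilon_h=K_h\star G_n+\nu_h$, with $G_n=\hat{\bar F}_Y-\mathbb E\hat{\bar F}_Y$ and $\xi_h(y)=yK_h(y-\cdot)$. Note that
$$\mathbb E\|G_n\|^2\le \frac1n\int_0^\infty\mathbb P(Y\ge x)\,dx=\frac{\mathbb E(Y)}n.$$
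Put $\sigma=\mathbb E(Y^2)\|K\|^2$ and $q(y)=y^2/\mathbb E(Y^2)$, so that $\|\xi_h(y)\|^2=\sigma q(y)/h$. For $\|t\|\le1$, the variance of $\langle\xi_h(Y),t\rangle=Y\,(K_h\star t)(Y)$ is at most $\sigma/h$. By Lemma 4.3, it is also at most $L^2\mathbb E(X)$. We may therefore take
$$s_h=\frac{\sigma(1+h)}h,\qquad v_h=\frac{\sigma+L^2\mathbb E(X)}{1+h}.$$
Then $v_he^{-s_h/v_h}\le Ce^{-ah-a/h}\le Ca^{-2}h^{-2}e^{-a/h}$, and $s_h\le2\sigma n$ because $nh\ge1$. So the right side of (9) is at most $C/n$. Since $W(h)\ge16L^2\cdot162\,(s_h-\sigma)/n$,
$$\Delta\le16L^2\Big[L^2\|G_n\|^2+\max_h\Big(\|\nu_h\|^2-\frac{162\,s_h}n\Big)_++\frac{162\,\sigma}n\Big].$$
Each term has expectation at most $C/n$. $\square$

### 4.3. Proof of Proposition 2.1

*Proof of (a).* Take $K=k\star k$, where $k$ is a smooth even density supported in $[-1/2,1/2]$. The Fourier transform of $K$ takes values in $[0,1]$, so $\|K-K\star K\|<\|K\|$.

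Fix a sample with distinct positive values. Put $R=n^{-1}\sum_iY_i^2$ and $w=n\delta W(\delta)$, which does not depend on $\delta$. As $\delta\to0$, the functions $\hat{\bar F}_1$, $\hat{\bar F}_{1,1}$ and $\hat{\bar F}_{1,\delta}$ stay bounded in $\mathbb L^2(\mathbb R^+)$. Up to terms with the same property, $\hat{\bar F}_\delta$ and $\hat{\bar F}_{\delta,\delta}$ are sums of bumps centred at the $Y_i$, whose supports are eventually disjoint and contained in $\mathbb R^+$. Hence $n\delta\|\hat{\bar F}_\delta\|_+^2\to R\|K\|^2$, and
$$n\delta\,(B+W)(1)\to(R\|K\|^2-w)_+,\qquad n\delta\,(B+W)(\delta)\to\max\big(R\|K-K\star K\|^2,\,w\big).$$
The second limit is strictly smaller than the first when $R$ is large enough, which has positive probability. On that event $h^\star=\delta$ for small $\delta$, and the loss tends to infinity. Fatou's lemma concludes.

*Proof of (b).* We first compute with point masses. Fix an integer $N>\max(1,50c)$ and put $p_j=1-j/N$ for $0\le j<N$. Let
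$$\Psi=\sum_jp_j\mathbb 1_{[j,\infty)},\qquad\delta=\Big(50\sum_jp_j^2\Big)^{-1}\le\frac1{50}.$$
Let $K_h$ be the measure with mass $1/2$ at each of $\pm h$. For $h\in\{\delta,1\}$, set
$$d_h=\Psi-K_h\star\Psi,\qquad\beta(h)=\max_{h'\in\{\delta,1\}}\|K_{h'}\star d_h\|_+^2.$$

The function $d_1$ equals $-1/2$ on $[-1,0)$, $1/(2N)$ on $[0,N)$, and $0$ elsewhere. Thus $\|d_1\|_+^2=1/(4N)$. On $[0,1)$ we have $|K_1\star d_1|\ge1/8$, so $\beta(1)\ge1/64$.

The function $|d_\delta|$ equals $p_j/2$ on each $[j-\delta,j+\delta)$, and $0$ elsewhere. Thus $\beta(\delta)\le\|d_\delta\|^2=1/100$ and $\|d_\delta\|_+^2\ge1/200$. Consequently,
$$\beta(\delta)<\beta(1),\qquad\|d_\delta\|_+^2>c\,\|d_1\|_+^2.\tag{12}$$

Now spread each jump of $\Psi$ uniformly over $[j,j+\eta]$, and take for $K$ a smooth even density supported in $\{1-\eta\le|u|\le1\}$. As $\eta\to0$, the new $d_h$ and $K_{h'}\star d_h$ converge in $\mathbb L^2$ to the old ones, by continuity of translations. So (12) persists for some $\eta>0$. It also persists when $\Psi$ is divided by $\sum_jp_j$.

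After these changes, $\Psi$ is the distribution function $F$ of a bounded $X\ge0$ with bounded density, and $d_h=\bar F_h-\bar F$. Let $n\to\infty$. For both bandwidths, $W(h)\to0$ and $\mathbb E\|\varepsilon_h\|^2=O(1/n)$. By (11), $B(h)\to\beta(h)$ in probability, so $\mathbb P(h^\star=\delta)\to1$. The loss therefore tends in probability to $\|d_\delta\|_+^2$. Fatou's lemma and (12) conclude. $\square$

### 4.4. Proof of Theorem 3.1

In this section $\|\cdot\|=\|\cdot\|_+$. Each $k^{(j)}\star k^{(j)}$ is bounded, so the local limit theorem (see the Appendix) gives $\|k_m^{(j)}\|_\infty\le2\sqrt{m/(2\pi\tau_j)}$ for large $m$. Splitting the next integral at $m^{-3/2}$ and $1/2$, and using Chebyshev's inequality on the middle part, we get
$$\int_0^\infty \frac{k_m^{(j)}(u)}{\sqrt u}\,du\le2m^{-3/4}\|k_m^{(j)}\|_\infty+4\tau_jm^{-1/4}+\sqrt2=\sqrt2+o(1).$$
Hence there is an $m_0$, depending only on the $k^{(j)}$, such that for $m\ge m_0$,
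$$\|K_m\|^2\le\|K_m\|_1\|K_m\|_\infty\le\frac{C(K)\sqrt m}{|\alpha|_1^2},\qquad\int_0^\infty\frac{|K_m(u)|}{\sqrt u}\,du\le L:=2|\alpha|_1.\tag{13}$$

For $y>0$, put $\phi_{m,y}(x)=x^{-1}K_m(y/x)$, so that $\|\phi_{m,y}\|=\|K_m\|/\sqrt y$. The estimator (8) is the average of the $\xi_m(Y_i)$, where
$$\xi_m(y)=\int_0^y\phi_{m,u}\,du+y\,\phi_{m,y},\qquad\|\xi_m(y)\|\le3\sqrt y\,\|K_m\|.\tag{14}$$
For the finitely many $n$ with $(\log n)^2<m_0$, the risk is at most $\sum_{m\in\mathcal M_n}\mathbb E\|\tilde{\bar F}_m-\bar F\|^2$. By (14), this can be absorbed into $C'/n$. We may thus assume that (13) holds on $\mathcal M_n$.

Define
$$T_mt(x)=\int_0^\infty K_m(u)\,t(xu)\,du=\int_0^\infty\phi_{m,y}(x)\,t(y)\,dy.$$
Dilations commute, and dilation by $u$ has norm $u^{-1/2}$. So the $T_m$ commute and have norm at most $L$. By the definition of $\odot$, we have $T_{m'}\tilde{\bar F}_m=\tilde{\bar F}_{m,m'}$. Lemma 4.3 with $\varphi(y)=\phi_{m,y}(x)$ gives $\mathbb E\tilde{\bar F}_m=T_m\bar F$. Lemma 4.2 therefore applies with $P=Z$ and $\varepsilon_m=\nu_m$.

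It remains to bound $\mathbb E\Delta$. We have $\langle\xi_m(y),t\rangle=\int_0^y\varphi+y\varphi(y)$, where $\varphi(y)=\langle\phi_{m,y},t\rangle$. This function $\varphi$ is the image of $t$ under the adjoint of $T_m$, so $\|\varphi\|\le L\|t\|$. By (13), (14) and Lemma 4.3, the hypotheses of Lemma 4.1 hold with
$$q(y)=\frac y{\mathbb E(Y)},\qquad s_m=\frac{9\,C(K)\,\mathbb E(Y)\sqrt m}{|\alpha|_1^2},\qquad v_m=3L^2\mathbb E(X).$$
The numbers $\sqrt m$, for $m\in\mathcal M_n$, are distinct integers in $[1,n]$. Hence the sum in (9) is dominated by a geometric series, and $s_m\le Cn$. Since $Z(m)\ge8L^2\cdot162\,s_m/n$, we obtain $\mathbb E\Delta\le C/n$. $\square$

## 5. Appendix

We recall three classical facts used above.

**Young's inequality.** If $k\in\mathbb L^1$ and $t\in\mathbb L^2$, then $\|k\star t\|\le\|k\|_1\|t\|$.

**Primitives.** An everywhere differentiable function with integrable derivative is the indefinite integral of that derivative (Rudin (1987), Theorem 7.21). This applies to $K$ under **(A)**.

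**The local limit theorem** (used only for Theorem 3.1). Consider i.i.d. real variables with finite positive variance, and suppose that some partial sum has a bounded density. Then the densities of the standardized partial sums converge uniformly to the standard Gaussian density (Petrov (1975), Chapter VII).

## References

[1] Bercu, B. and Touati, A. (2008) Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18**, 1848-1869.

[2] Brenner Miguel, S., Comte, F. and Johannes, J. (2020) Spectral cut-off regularisation for density estimation under multiplicative measurement errors. arXiv:2009.10547.

[3] Brenner Miguel, S. and Phandoidaen, N. (2021) Multiplicative deconvolution in survival analysis under dependency. arXiv:2107.05267.

[4] Brunel, E., Comte, F. and Genon-Catalot, V. (2016) Nonparametric density and survival function estimation in the multiplicative censoring model. *TEST* **25**, doi:10.1007/s11749-016-0479-1. Preprint of March 5, 2015, hal-01122847.

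[5] Comte, F. and Genon-Catalot, V. (2012) Convolution power kernels for density estimation. *J. Statist. Plann. Inference* **142**, 1698-1715.

[6] Cutkosky, A. and Mehta, H. (2021) High-probability bounds for non-convex stochastic optimization with heavy tails. arXiv:2106.14343.

[7] Einmahl, U. and Li, D. (2008) Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360**, 6677-6693.

[8] Goldenshluger, A. and Lepski, O. (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608-1632.

[9] Janz, D. (2026) Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

[10] Klein, T. and Rio, E. (2005) Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**, 1060-1077.

[11] Lacour, C. and Massart, P. (2016) Minimal penalty for Goldenshluger-Lepski method. *Stochastic Process. Appl.* **126**, 3774-3789.

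[12] Lacour, C., Massart, P. and Rivoirard, V. (2017) Estimator selection: a new method with applications to kernel density estimation. *Sankhya A* **79**, 298-335.

[13] Petrov, V. V. (1975) *Sums of Independent Random Variables.* Springer, Berlin.

[14] Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679-1706.

[15] Rakhlin, A. and Sridharan, K. (2017) On equivalence of martingale tail bounds and deterministic regret inequalities. *Conference on Learning Theory.* arXiv:1510.03925.

[16] Rudin, W. (1987) *Real and Complex Analysis*, 3rd edition. McGraw-Hill, New York.

[17] Vardi, Y. (1989) Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76**, 751-761.
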